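\documentclass[12pt, journal, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\renewcommand{\thesection}{\arabic{section}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\El}{\mathsf{E}_{l,\mathcal{P}_e}}
\newcommand{\Eall}{\mathcal{E}^{\text{all}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Invariant Matching under Interventions on the Response via a Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the mechanism that generates a response varies between environments, a regression fitted in one environment need not be valid in the next. For linear structural causal models (SCMs), Du and Xiang showed that one additional feature, computable without labels, can absorb this variation. Their main theorem gives conditions for this \emph{invariant matching property (IMP)} and shows that it leads to an invariant conditional distribution and an optimal predictor. We give a short, elementary proof of the full theorem. Once all environments share the same noise, any set of predictors that contains the parents with varying coefficients spans the same linear space in every environment, so a single projection serves them all. The proof needs no environment random variable, d-separation, Markov property, or reduction to the Gaussian case, and it gives the matching coefficients explicitly. For interventions on both the predictors and the response, we show that the previously stated conditions are not sufficient, and we prove a corrected statement by the same argument.
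\end{abstract}

\section{Introduction}

\IEEEPARstart{H}{ow} can a response $Y$ be predicted from $X=(X_1,\ldots,X_d)^\top$ in an environment that supplies no labels? Structural causal models (SCMs)~\cite{pearl} make this question precise by specifying which mechanisms the environments share. If the mechanism of $Y$ is shared, then so is the distribution of $Y$ given its parents. Invariant causal prediction~\cite{icp}, causal transfer learning~\cite{rojas}, and stabilized regression~\cite{sr} all rest on this fact, which is lost when $Y$ itself is intervened.

Du and Xiang~\cite{dx} found a substitute for linear SCMs. The regression of one predictor on some others can drift across environments in the same way as the regression of $Y$, so that the two obey a fixed linear relation, the \emph{invariant matching property (IMP)}. Their main theorem~\cite[Theorem~1]{dx} says which regressions can be used, and it derives from them an invariant conditional distribution and an optimal predictor. Its proof mixes the environments through a random variable and adds an auxiliary node to the graph. It then verifies two d-separations by listing paths, applies the Markov property, and passes to Gaussian variables with the same moments in order to reach linear estimators.

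We replace all of these steps by one observation. \emph{With the noise held fixed, an intervention on the coefficients of $Y$ is an invertible linear change of the relevant predictors.} It alters neither their linear span nor the $\sigma$-field that they generate. The span gives the matching properties, and the $\sigma$-field gives the invariance.

\subsection{Further Related Work}

The conference paper~\cite{dxconf} treats the matching properties by computing the estimators, in the case where $Y$ is regressed on all predictors. The later papers~\cite{lasso,causes} quote the theorem from~\cite{dx}, whose proof is the only earlier one of the full statement that we know. An analogue for discrete responses, based on the law of total probability, appears in~\cite{goddard}. Graphical conditions for a regression coefficient to be equal in two environments are studied in~\cite{diffsep}.

Our ingredients are classical. Sharing the noise between models is the usual construction of counterfactuals~\cite{pearl}. Solving a linear SCM to display an intervention as an additive term is also standard, for instance in anchor regression~\cite{anchor}. Closest to our argument, Yao and Evans~\cite[Theorem~3.9]{yao} describe the removal of an edge from a Gaussian model as a linear transformation of the data, which is identity~\eqref{eq:shear} below for a single edge. From~\cite{dx} we keep the variable $Z^e$, the idea of recovering it from the additional feature, and the concluding optimality argument. What we add is the use of the common span and $\sigma$-field. None of the cited results is assumed in our proofs.

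\subsection{Contribution and Structure}

After recalling the setting (Sections~\ref{sec:background} and~\ref{sec:imp}), we make three contributions, all stated in Section~\ref{sec:char}. (I) We prove~\cite[Theorem~1]{dx} in full by a change of variables. (II) We obtain from the proof a necessary and sufficient condition for the theorem's hypothesis $\lambda_X\neq0$. (III) For interventions on both $X$ and $Y$, we give a counterexample to~\cite[Theorem~2]{dx} as stated and prove a corrected version. The proofs are in the appendices, and Appendix~\ref{app:main} alone contains the whole proof of~(I).

\section{Background and Problem Formulation}
\label{sec:background}

Let $[d]=\{1,\ldots,d\}$, and let $\Eall$ be any set of environments, one of which is the test environment $e^{\text{test}}$. In environment $e$, the distribution $\Pcal_e$ of $(X^e,Y^e)$ is given by
\begin{equation}
\mathcal{M}^{e,1}:\quad
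\begin{cases}
X^e=\gamma Y^e+BX^e+\varepsilon_X,\\
Y^e=(\alpha^e+\beta)^\top X^e+\varepsilon_Y.
\end{cases}
\label{eq:model}
\end{equation}
The conventions are those of~\cite{dx}. All environments share one directed acyclic graph, and $PA(\cdot)$ denotes parents in it. The noise variables are independent, with zero means, finite variances, and distributions that do not depend on $e$. The set $PE\subseteq PA(Y)$ indexes the parents whose coefficients vary. The vector $\alpha^e$ is supported on $PE$, and $\beta$ on $PA(Y)$. Since $\varepsilon_Y$ is independent of the parents of $Y$,
\begin{equation}
\E_{\Pcal_e}[Y|X_{PA(Y)}]=Z^e+\beta^\top X^e,
\qquad\text{where } Z^e:=(\alpha^e)^\top X^e.
\label{eq:causal}
\end{equation}

For $T\subseteq[d]$, the linear minimum mean squared error estimator $\El[\,\cdot\,|X_T]$ is the orthogonal projection in $L^2$ onto the span of the coordinates of $X^e_T$. The matrix $\Cov(X^e)$ is nonsingular, as the definition of these estimators in~\cite{dx} requires.

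\begin{remark}
Nonzero means and shift interventions are handled as in~\cite{dx}, by adjoining the constant $1$ as a predictor that belongs to every conditioning set. Our proofs then apply unchanged, with second moments in place of covariances.
\end{remark}

\begin{definition}[\cite{dx}]
A family $\phi=(\phi_e)$ of measurable maps $\mathbb{R}^d\to\mathbb{R}^q$ is a \emph{conditional invariant transform} if
\begin{equation}
\Pcal_e(Y|\phi_e(X))=\Pcal_h(Y|\phi_h(X))
\qquad\text{for all } e,h\in\Eall,
\label{eq:inv}
\end{equation}
that is, if one probability kernel is a version of all these conditional distributions.
\end{definition}

Let $g$ be the mean of this kernel. The associated predictor in the test environment is $f_\phi=g\circ\phi_{e^{\text{test}}}$. A predictor $f$ is judged by its loss $\mathcal{L}_{\text{test}}(f)=\E_{\Pcal_{e^{\text{test}}}}[(Y-f(X))^2]$.

\section{Invariant Matching Property}
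\label{sec:imp}

\subsection{A Motivating Example}

\begin{example}
\label{ex:toy}
The argument can be seen in the first example of~\cite{dx},
\[
Y^e=a^eX_1+X_2+\varepsilon_Y,
\qquad
X_3^e=Y^e+X_1+\varepsilon_3,
\]
where $X_1,X_2,\varepsilon_Y,\varepsilon_3$ are independent standard normal variables and $Z^e=a^eX_1$. The variables $\bar Y=Y^e-Z^e$ and $\bar X_3=X_3^e-Z^e$ do not involve $e$. Regressing $\bar Y$ on $(X_1,X_2,\bar X_3)$ gives
\[
\bar Y=\tfrac12(\bar X_3-X_1+X_2)+N,
\qquad N=\tfrac12(\varepsilon_Y-\varepsilon_3).
\]
The triple $(X_1,X_2,X_3^e)$ has the same span as $(X_1,X_2,\bar X_3)$, so $N$ is orthogonal to it as well. Substituting back,
\[
\El[Y|X]=\tfrac12Z^e+\tfrac12(X_3^e-X_1+X_2).
\]
Likewise $\El[X_3|X_1,X_2]=Z^e+X_1+X_2$. Eliminating $Z^e$ leaves a relation with fixed coefficients,
\[
\El[Y|X]=\tfrac12\El[X_3|X_1,X_2]-X_1+\tfrac12X_3^e.
\]
\end{example}

\subsection{The Two Matching Properties}

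\begin{definition}[\cite{dx}]
Let $S\subseteq[d]$, $k\in[d]$, and $R\subseteq[d]\setminus\{k\}$. The \emph{first matching property} for $S$ and the \emph{second matching property} for $(k,R)$ are, respectively, the identities
\begin{align}
\El[Y|X_S]&=\lambda_Y\E_{\Pcal_e}[Y|X_{PA(Y)}]+\eta_Y^\top X^e,
\label{eq:first}\\
\El[X_k|X_R]&=\lambda_X\E_{\Pcal_e}[Y|X_{PA(Y)}]+\eta_X^\top X^e,
\label{eq:second}
\end{align}
each required for all $e\in\Eall$ with constants $\lambda_Y,\lambda_X\in\mathbb{R}$ and $\eta_Y,\eta_X\in\mathbb{R}^d$ free of $e$.
\end{definition}

When both hold and $\lambda_X\neq0$, eliminating the common term yields the IMP,
\[
\El[Y|X_S]=\frac{\lambda_Y}{\lambda_X}\El[X_k|X_R]
+\Bigl(\eta_Y-\frac{\lambda_Y}{\lambda_X}\eta_X\Bigr)^{\!\top}X^e.
\]

\section{Characterization of the Matching Properties}
\label{sec:char}

\subsection{Interventions on the Response}

\begin{theorem}[Du and Xiang {\cite[Theorem~1]{dx}}]
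\label{thm:main}
The following statements hold in $\mathcal{M}^{e,1}$.
\begin{enumerate}
\item Every $S$ with $PE\subseteq S\subseteq[d]$ has the first matching property.
\item Every $(k,R)$ with $k\in[d]\setminus PE$ and $PE\subseteq R\subseteq[d]\setminus\{k\}$ has the second matching property.
\item Suppose in addition that $R\subseteq S$ and that~\eqref{eq:second} holds with $\lambda_X\neq0$. Then
\begin{equation}
\phi_e(X^e)=\bigl(X_S^e,\ \El[X_k|X_R]\bigr)
\label{eq:phi}
\end{equation}
is a conditional invariant transform.
\item Any such $\phi$ with $S=[d]$ minimizes $\mathcal{L}_{\text{test}}(f_\phi)$ over all conditional invariant transforms.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof in~\cite{dx} passes through the independence of $Y$ and a random environment $E$ given $(Z^E,X_S)$. This independence does not by itself make the coefficients free of $e$. In Example~\ref{ex:toy} with two environments and $a^1\neq a^2$, the ratio $Z^E/X_1$ reveals $E$, so the independence holds even if $s_e=\Var(\varepsilon_Y)$ is allowed to vary. Yet the coefficient of $X_3$ in $\El[Y|X]$ is then $s_e/(1+s_e)$, and~\eqref{eq:first} fails. The issue does not arise in Appendix~\ref{app:main}, where the coefficients and the kernel are constructed before an environment is chosen.
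\end{remark}

For $R=[d]\setminus\{k\}$, a sufficient condition for $\lambda_X\neq0$ is derived in~\cite[Proposition~2]{dx} by explicit matrix inversion. Our proof gives an exact condition for every admissible $R$.

\begin{corollary}
\label{cor:lambda}
Suppose that $PE\neq\varnothing$ and $\Var(\varepsilon_Y)>0$. For $(k,R)$ as in Theorem~\ref{thm:main}, the constant $\lambda_X$ is unique and
\[
\lambda_X=\frac{\Cov\bigl(X_k^e-\El[X_k|X_R],\ \varepsilon_Y\bigr)}{\Var(\varepsilon_Y)}
\qquad\text{for every } e\in\Eall.
\]
Thus $\lambda_X\neq0$ exactly when the residual of $X_k$ on $X_R$ is correlated with the noise of $Y$.
\end{corollary}

\subsection{Interventions on both Predictors and Response}

Let $\mathcal{M}^e$ be the model~\eqref{eq:model} in which the coefficients and noise distributions of the predictors in a set $J\subseteq[d]$ may also depend on $e$. For a node $W$, let $X^{\text{int}}(W)$ index the children of $W$ that lie in $J$, together with the predictors descending from them~\cite{sr,dx}. In~\cite[Theorem~2]{dx}, the first matching property is asserted whenever $PA(Y)\subseteq S\subseteq S^*$. The second is asserted whenever $k\in S^*\setminus PE$ and $PA(X_k)\setminus\{Y\}\subseteq R\subseteq R^*$. Here
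\[
S^*=[d]\setminus X^{\text{int}}(Y),
\qquad
R^*=S^*\setminus\bigl(\{k\}\cup X^{\text{int}}(X_k)\bigr).
\]
These conditions are not sufficient.

\begin{example}
Consider
\[
Y^e=a^eX_1+\varepsilon_Y,\qquad
X_3^e=Y^e+X_2^e+\varepsilon_3,\qquad
X_4^e=Y^e+\varepsilon_4,
\]
where $X_1,X_2^e,\varepsilon_Y,\varepsilon_3,\varepsilon_4$ are independent centered normal variables. All have unit variance except $X_2^e$, whose variance $v_e$ is not constant. Then $J=\{2\}$ and $X^{\text{int}}(Y)=X^{\text{int}}(X_4)=\varnothing$, so $k=4$ and $R=S=\{1,3\}$ meet the conditions above. However,
\[
\El[Y|X_1,X_3]=\El[X_4|X_1,X_3]
=a^eX_1+\frac{X_3^e-a^eX_1}{2+v_e}.
\]
Either matching property would force the coefficient of $X_3^e$ to be constant, so both fail.
\end{example}

The trouble is that the intervened variable $X_2$ influences the conditioning set without belonging to it. The next definition excludes this.

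\begin{definition}
A set $T\subseteq[d]$ \emph{shields} a node $W$ outside $T$ if $PE\subseteq T$ and
\[
\{i\}\cup PA(X_i)\subseteq T
\]
for every $i\in J$ that lies in $T\cup\{W\}$ or has a descendant there. In particular, no such $X_i$ is a child of $Y$.
\end{definition}

\begin{theorem}
\label{thm:both}
In $\mathcal{M}^e$, the first matching property holds if $S$ shields $Y$, and the second holds if $R$ shields $X_k$. If both conditions are met, $R\subseteq S$, and $\lambda_X\neq0$, then~\eqref{eq:phi} is a conditional invariant transform.
\end{theorem}

\begin{remark}
The set $S^*$ shields $Y$. Indeed, $S^*\cup\{Y\}$ contains all its ancestors, and no intervened member of $S^*$ is a child of $Y$. The same reasoning shows that $R^*$ shields $X_k$ when $k\in S^*\setminus J$ and $PE\subseteq R^*$. In these cases, the largest sets allowed in~\cite{dx} remain valid.
\end{remark}

\section{Discussion}

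The matching properties express one projection in coordinates that change with the environment. This view also shows which assumptions matter. Appendix~\ref{app:main} uses the independence of the noise variables only through~\eqref{eq:causal}. Theorem~\ref{thm:main} therefore holds under hidden confounding, provided that the joint noise distribution is fixed and that $\E_{\Pcal_e}[Y|X_{PA(Y)}]$ in~\eqref{eq:first} and~\eqref{eq:second} is replaced by $(\alpha^e+\beta)^\top X^e$.

Our results concern population quantities. We have not revisited the estimation rates of~\cite[Theorem~3]{dx}, which take an IMP as their hypothesis. We also do not claim that shielding is necessary, and it would be useful to have an exact graphical criterion for $\mathcal{M}^e$.

\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

The theorem concerns only the distributions $\Pcal_e$, so we may use one noise vector $\varepsilon=(\varepsilon_Y,\varepsilon_X)$ in all environments. Give $Y$ the index $0$, put $V^e=(Y^e,X^e)$, and let $u_0,\ldots,u_d$ be the standard basis of $\mathbb{R}^{d+1}$. Then~\eqref{eq:model} reads
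\[
V^e=AV^e+\varepsilon+u_0Z^e,
\qquad
A=\begin{bmatrix}0&\beta^\top\\ \gamma&B\end{bmatrix}.
\]
By acyclicity, $(I-A)^{-1}=I+A+\cdots+A^d$. Hence
\begin{equation}
V^e=\bar V+tZ^e,
\label{eq:shear}
\end{equation}
where $\bar V=(\bar Y,\bar X):=(I-A)^{-1}\varepsilon$ and $t:=(I-A)^{-1}u_0$ do not depend on $e$. The entry $t_j$ is a sum over directed paths from $Y$ to $j$, so $t_0=1$ and $t_{PE}=0$. It follows that $Z^e=(\alpha^e)^\top X^e=(\alpha^e)^\top\bar X$. For any $T\supseteq PE$, the variable $Z^e$ is thus linear in $X_T^e$ and also linear in $\bar X_T$, and~\eqref{eq:shear} shows that
\begin{equation}
X_T^e \text{ and } \bar X_T \text{ are linear functions of each other.}
\label{eq:key}
\end{equation}

\emph{Parts 1 and 2.}
Fix $T\supseteq PE$ and an index $j$. Project once, writing $\bar V_j=b^\top\bar X_T+N$ with $\E[N\bar X_T]=0$. Substituting~\eqref{eq:shear} gives
\begin{equation}
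V_j^e=(t_j-b^\top t_T)Z^e+b^\top X_T^e+N.
\label{eq:reg}
\end{equation}
The first two terms are linear in $X_T^e$, and $N$ is orthogonal to $X_T^e$ by~\eqref{eq:key}. These two terms therefore sum to $\El[V_j|X_T]$. In view of~\eqref{eq:causal}, this is~\eqref{eq:first} for $(j,T)=(0,S)$ and~\eqref{eq:second} for $(j,T)=(k,R)$.

\emph{Part 3.}
By~\eqref{eq:causal} and~\eqref{eq:second}, $\El[X_k|X_R]-\lambda_XZ^e=c^\top X^e$ with $c=\lambda_X\beta+\eta_X$. The left side is linear in $X_S^e$ and $\Cov(X^e)$ is nonsingular, so $c$ vanishes outside $S$. Hence
\begin{equation}
Z^e=\bigl(\El[X_k|X_R]-c_S^\top X_S^e\bigr)/\lambda_X
\label{eq:recover}
\end{equation}
is the same function of $\phi_e(X^e)$ in every environment. Let $F(\,\cdot\,|x)$ be a conditional distribution function of $\bar Y$ given $\bar X_S=x$. By $R\subseteq S$ and~\eqref{eq:key}, the vectors $\phi_e(X^e)$, $X_S^e$, and $\bar X_S$ generate the same $\sigma$-field, and $Z^e$ is measurable with respect to it. Therefore
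\[
\Prob\bigl(Y^e\le y\,|\,\phi_e(X^e)\bigr)
=\Prob\bigl(\bar Y\le y-Z^e\,|\,\bar X_S\bigr)
=F\bigl(y-Z^e\,|\,X_S^e-t_SZ^e\bigr).
\]
By~\eqref{eq:recover}, the right side is a fixed function of $y$ and $\phi_e(X^e)$, which proves~\eqref{eq:inv}.

\emph{Part 4.}
If $S=[d]$, then $\phi_e(X^e)$ and $X^e$ generate the same $\sigma$-field. So $f_\phi(X)=\E[Y|X]$ in the test environment, and this minimizes the squared loss among all measurable functions of $X$.
\hfill$\blacksquare$

\section{Proof of Corollary~\ref{cor:lambda}}

Since $\Cov(X^e)$ is nonsingular, \eqref{eq:second} determines the vector $\lambda_X(\alpha^e+\beta)+\eta_X$ for each $e$. Subtracting its values in two environments with $\alpha^e\neq\alpha^h$ determines $\lambda_X$. By~\eqref{eq:reg} with $(j,T)=(k,R)$, we have $\lambda_X=t_k-b^\top t_R$, and the residual in every environment is $N=\bar X_k-b^\top\bar X_R$. Independence of the noise variables gives $\E[\bar V\varepsilon_Y]=\Var(\varepsilon_Y)\,t$. Hence $\E[N\varepsilon_Y]=\Var(\varepsilon_Y)\,\lambda_X$.
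\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:both}}

Let $(j,T)$ be $(0,S)$ or $(k,R)$, where $T$ shields node $j$. We first study the distribution of $(V_j^e,X_T^e)$. It is unaffected by the assignment of any predictor that lies outside $T\cup\{j\}$ and has no descendant there. We may thus hold those assignments fixed across environments and assume that $\{i\}\cup PA(X_i)\subseteq T$ for all $i\in J$.

Use the same noise in all environments at the nodes outside $J$, and let $\xi^e$ collect the noise variables at the nodes in $J$. Define $A$ and $\varepsilon$ as in Appendix~\ref{app:main}, but with the rows indexed by $J$ set to zero. Then $V^e=AV^e+\varepsilon+u_0Z^e+\sum_{i\in J}u_iX_i^e$, so
\[
V^e=\bar V+D^e,
\qquad
\bar V:=(I-A)^{-1}\varepsilon,
\qquad
D^e:=(I-A)^{-1}\Bigl(u_0Z^e+\sum_{i\in J}u_iX_i^e\Bigr).
\]
The vector $\bar V=(\bar Y,\bar X)$ does not depend on $e$ and is independent of $\xi^e$. The vector $D^e$ is a fixed linear function of $(Z^e,X_T^e)$. In place of~\eqref{eq:key}, we claim that
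\begin{equation}
X_T^e \text{ and } (\bar X_T,\xi^e) \text{ are linear functions of each other.}
\label{eq:key2}
\end{equation}
In one direction, $\bar X_T=X_T^e-D_T^e$, and $\xi_i^e$ is $X_i^e$ minus a linear combination of its parents, all of which lie in $T$. For the other direction, use induction over $m\in T$ in a causal order. If $m\in J$, then $X_m^e-\xi_m^e$ is linear in earlier members of $T$. If $m\notin J$, the same is true of $X_m^e-\bar X_m=D_m^e$. Indeed, $D_m^e$ involves the term $X_i^e$, $i\in J$, only if $i$ precedes $m$, and it involves $Z^e$ only if $Y$, and hence all of $PE$, precedes $m$. This proves~\eqref{eq:key2}.

Now write $\bar V_j=b^\top\bar X_T+N$ with $\E[N\bar X_T]=0$. As a function of $\bar V$, the residual $N$ is also orthogonal to the centered vector $\xi^e$, and hence to $X_T^e$ by~\eqref{eq:key2}. Moreover,
\[
V_j^e-N=b^\top(X_T^e-D_T^e)+D_j^e
\]
is a fixed linear function of $(Z^e,X_T^e)$. It therefore equals $\El[V_j|X_T]$, and~\eqref{eq:causal} gives both matching properties.

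Finally, take $(j,T)=(0,S)$, and let $F$ be a conditional distribution function of $\bar Y$ given $\bar X_S$. By~\eqref{eq:key2} and the independence of $\xi^e$ and $\bar V$,
\[
\Prob(Y^e\le y\,|\,X_S^e)
=\Prob(\bar Y\le y-D_0^e\,|\,\bar X_S,\xi^e)
=F(y-D_0^e\,|\,X_S^e-D_S^e).
\]
So the conditional distribution of $Y^e$ given $X_S^e$ is a fixed function of $(Z^e,X_S^e)$. This conclusion concerns only the distribution of $(Y^e,X_S^e)$, so it holds in the original model. There, $R\subseteq S$ and $\lambda_X\neq0$ give~\eqref{eq:recover} exactly as before, and $\phi_e(X^e)$ generates the same $\sigma$-field as $X_S^e$. This proves~\eqref{eq:inv}.
\hfill$\blacksquare$

\end{document}
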